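# How Much PAIN? Paths of Twice the Ring Size Identify Graphs of Treewidth Two

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cost of a path-based graph neural network grows exponentially with the length of its paths. We ask whether the size of the largest ring of a graph, that is, of its longest induced cycle, controls the length that is needed. We answer this for PATH-WL, the refinement algorithm behind the network PAIN. Every graph of treewidth two and ring size at most $r$ is identified, among all graphs, by paths of length at most $2r$. This is optimal for every $r\ge3$, and marking neighbors lowers the threshold by exactly one. The threshold drops to $r$ if the maximum degree is three, or if only outerplanar graphs are compared. At treewidth three, the ring size gives no bound: we construct planar graphs with $n$ nodes and ring size four that require length $2n/3-O(1)$. Both lower bounds come from a handedness that node colors cannot store.

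## 1 Introduction

We study how long the paths of a path-based graph neural network (GNN) have to be. Graziani et al. [9] introduced PATH-WL, which recolors each node by the multiset of colored paths of length at most $l$ that start there, together with the corresponding network PAIN. They observed that decalin and bicyclopentyl are separated once $l$ reaches the length of the shortest cycle in the pair. They also proposed to look for classes on which a fixed length gives full expressiveness. Molecules can be large, but their rings are usually small. This suggests a quantitative question: *is the ring size the right path length?*

Work on path-based models [9, 10, 12, 13] separates particular families of graphs, counts substructures, and compares these models with the Weisfeiler-Leman hierarchy. We know of no result that determines the length needed for a class such as the outerplanar graphs. Completeness results do exist for other methods. The $1$-WL test identifies forests [2] and distinguishes connected outerplanar graphs once they are rooted [5]. Bause et al. [3] make it complete on outerplanar graphs by a preprocessing step that encodes the Hamiltonian cycle of each block. The $3$-WL test, in the oblivious convention of [9], identifies graphs of treewidth two [11] and, by a recent preprint, planar graphs [8]. For graphs with cycles, these results rely on a root, on global preprocessing, or on colors of tuples. PATH-WL has none of these.

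**Main contributions.** We prove that unmodified PATH-WL with length $2r$ identifies every graph of treewidth two and ring size at most $r$ (Section 3.1). Length $r$ suffices in two cases that are relevant to molecules (Section 3.2). We show that the factor two is necessary in general, and determine the gain from marking neighbors (Section 4.1). Finally, we show that no function of the ring size suffices at treewidth three (Section 4.2).

Table 1: Least sufficient path length for ring size at most $r$.

| Class | Length |
|---|---|
| treewidth $\le2$ and maximum degree $\le3$ | $r$ |
| outerplanar, compared with outerplanar graphs | $r$ |
| treewidth $\le2$ | $2r$ |
| treewidth $\le2$, with marked neighbors | $2r-1$ |
| planar and treewidth $\le3$, for $r\ge4$ | unbounded, even with marks |

## 2 Preliminaries

**Graph theory.** Graphs are finite, simple and undirected. They may carry node features, which isomorphisms must preserve. A **path** has no repeated node, and its length is its number of edges. A **ring** is an induced cycle. A graph has **ring size** at most $r$ if none of its rings is longer than $r$. We assume $r\ge3$ throughout. An **end block** is a block with at most one cut node. In a graph of minimum degree at least two, end blocks are 2-connected. We use the following standard facts (see [6] for background).

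- Treewidth does not increase under taking minors. A graph of treewidth at most two with at least two nodes has two nodes of degree at most two.
- Outerplanar graphs have treewidth at most two and no $K_{2,3}$ minor. If 2-connected, they are Hamiltonian.
- Gluing two graphs along a clique creates no new ring, and the result has the larger of the two treewidths.

**PATH-WL.** Given a node coloring, the **word** of a path is its sequence of colors. The length $|w|$ of a word is its number of letters minus one. We write $N(v,w)$ for the number of paths from $v$ with word $w$. The **marked word** of a path also records which of its nodes are adjacent to the first one.

**Definition 2.1** ([9])**.** *PATH-WL$^l$ starts from the coloring by features. In each iteration, the new color of $v$ injectively encodes the multiset of words of all paths of length $0,\dots,l$ from $v$. With the marking neighbors strategy (MNS), marked words are used instead.*

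The test **distinguishes** $G$ and $H$ if, at some iteration, some color occurs a different number of times in the two graphs. It **identifies** $G$ if it distinguishes $G$ from every graph not isomorphic to $G$.

**Definition 2.2.** *A coloring $c$ is **$l$-stable** if $c(v)$ determines the feature of $v$ and all numbers $N(v,w)$ with $|w|\le l$. It is **$l$-stable with marks** if the same holds for marked words.*

**Lemma 2.3.** *PATH-WL$^l$ fails to distinguish $G$ and $H$ if and only if $G\sqcup H$ has an $l$-stable coloring that uses each color equally often in $G$ and in $H$. The same holds for MNS and stability with marks.*

*Proof.* Once the partition of $G\sqcup H$ stops changing, the computed coloring is $l$-stable. Conversely, if $c$ is $l$-stable, then by induction the color of $v$ in every iteration is a function of $c(v)$. □

## 3 When and why short paths are enough

Isomorphism is a global property, while a path of bounded length sees only a small part of the graph. In this section, we show that at treewidth two the iterations close this gap.

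### 3.1 Twice the ring size

**Theorem 3.1.** *Let $G$ have treewidth at most two and ring size at most $r$. Then PATH-WL$^{2r}$ identifies $G$, and so does PATH-WL$^{2r-1}$ with MNS.*

*Proof sketch.* We follow the classical series-parallel reduction [7], which Arnborg and Proskurowski [1] used for canonization. The new point is that a stable coloring controls every step of it. We absorb one color class at a time into subgraphs that are attached to the rest at one or two nodes. We maintain that each absorbed color determines its subgraph up to isomorphism.

The critical step is to recognize whether two such subgraphs are attached at the same two nodes, and with which relative orientation. Each subgraph can be crossed by a path of length at most $r$ that reveals its orientation. Two such crossings form a cycle of length at most $2r$. These cycles appear as a deficit in a path count, so no marks are needed. The full proof is in Appendix A. □

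The theorem puts no restriction on the degrees of $G$, on its non-induced cycles, or on the graph with which it is compared.

### 3.2 Once the ring size

Most pharmaceutical molecules are outerplanar [3]. For these graphs, half the length is enough.

**Theorem 3.2.** *Let $G$ have treewidth at most two and ring size at most $r$, and let $H\not\cong G$. Then PATH-WL$^r$ distinguishes $G$ and $H$ if*

*(i) $G$ has maximum degree at most three, or*

*(ii) both $G$ and $H$ are outerplanar.*

*In neither case does length $r-1$ suffice.*

*Proof.* The upper bound is proved in Appendix A. For the last claim, let $G$ consist of two disjoint $r$-cycles and let $H$ be a $2r$-cycle. Every node starts exactly two paths of each length $1,\dots,r-1$, so the constant coloring is $(r-1)$-stable. □

For example, length six separates all non-isomorphic outerplanar molecular graphs whose rings have at most six atoms, however large the molecules are.

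**Time complexity.** For maximum degree $\Delta\ge2$, an iteration inspects $O(n\Delta^{l})$ paths, and the partition of two $n$-node graphs stabilizes within $2n$ iterations. For fixed $\Delta$ and $r$, Theorems 3.1 and 3.2 therefore need only linearly many paths per iteration.

## 4 When and why short paths fail

A triangle can be decorated so that it has a preferred sense of rotation while its three nodes remain symmetric. The node colors then cannot say which sense it is. To compare two such decorations, a single path has to inspect both. Our constructions reverse one of two decorations, in the spirit of the twist of Cai, Fürer and Immerman [4]. In this section, features are uniform and the index $i$ ranges over $\mathbb Z_3$.

### 4.1 The factor two is necessary

**Theorem 4.1.** *For every $r\ge3$, there are non-isomorphic connected graphs with $6r$ nodes, treewidth two and ring size $r$ that are distinguished neither by PATH-WL$^{2r-1}$ nor by PATH-WL$^{2r-2}$ with MNS.*

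*Proof.* For $\varepsilon_1,\varepsilon_2\in\{\pm1\}$, we build a graph $F(\varepsilon_1,\varepsilon_2)$ from a triangle $a_0a_1a_2$. For each $i$ and each $j\in\{1,2\}$, add

- a node $u_i^j$ adjacent to $a_{i-1}$ and $a_{i+1}$, with a pendant leaf if $j=2$;
- an *ear*, that is, a path of length $r-1$ with new inner nodes, from $u_i^j$ to $a_{i+\varepsilon_j}$.

This graph arises by gluing triangles and $r$-cycles along edges and adding leaves. It therefore has treewidth two and ring size $r$.

Let $G=F(+,+)$ and $H=F(+,-)$. The nodes $a_i$, $u_i^1$ and $u_i^2$ are recognized by their degrees $8$, $3$ and $4$. The nodes $u_i^1$ and $u_i^2$ are paired by their common neighbors in the triangle. Their ears end at the same node in $G$ and at different nodes in $H$. Hence $G\not\cong H$.

Color the nodes by their roles: $a$, $u^j$, the positions $e_1^j,\dots,e_{r-2}^j$ on the ears, and leaf. The reflection $i\mapsto-i$ gives a color-preserving isomorphism $H\cong F(-,+)$. In both graphs, the rotation $i\mapsto i+1$ is an automorphism that permutes each color class cyclically. By Lemma 2.3, it suffices to show that each relevant word belongs to equally many paths in $G$ and in $H$.

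Call the $r$ color pairs
$$\{a,u^j\},\ \{u^j,e_1^j\},\ \dots,\ \{e_{r-2}^j,a\}$$
*$j$-critical*. Delete all edges with one such pair. Each $j$-ear then turns into pendant parts, and all nodes of one color carry the same pendant part. Up to color-preserving isomorphism, the result does not depend on $\varepsilon_j$. Since $H=F(+,-)\cong F(-,+)$, deleting any critical pair makes $G$ and $H$ isomorphic. A word of length at most $2r-1$ omits one of the $2r$ critical pairs, which proves the first claim.

Now consider a marked word of length at most $2r-2$. If it omits one of the $2r-2$ colors $u^j,e_h^j$, delete all nodes of that color. The remaining induced subgraphs of $G$ and $H$ are isomorphic, so the counts agree.

Otherwise, if the word belongs to a path at all, it consists of the $r-1$ colors with one superscript, a single $a$, and the $r-1$ colors with the other superscript $j$. It then omits a $j$-critical pair, and this pair does not contain the color of the first node. Deleting the corresponding edges changes neither the paths in question nor their marks. The counts agree again. □

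### 4.2 Treewidth three

With treewidth three, the two decorations can be moved far apart without creating long rings.

**Theorem 4.2.** *For every $k\ge4$, there are non-isomorphic connected planar graphs with $n=3k+18$ nodes, treewidth three, maximum degree five and ring size four that are not distinguished by PATH-WL$^{2k-7}$, even with MNS. They are distinguished by PATH-WL$^{2k+4}$.*

*Proof.* Take $k$ triangles $t^h_0t^h_1t^h_2$ with $1\le h\le k$, called *layers*, and join $t_i^h$ to $t_i^{h+1}$. Attach cap $1$ to layer $h=1$ and cap $2$ to layer $h=k$. Cap $j$ consists of the three paths
$$t^h_{i-\varepsilon_j},\ p_i^j,\ q_i^j,\ t^h_{i+\varepsilon_j},$$
with a leaf at each $p_i^j$. Call the result $F'(\varepsilon_1,\varepsilon_2)$. It is planar and has maximum degree five. It is glued along cliques from triangular prisms, 4-cycles and edges, so it has treewidth three and ring size four.

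Let $G=F'(+,+)$ and $H=F'(+,-)\cong F'(-,+)$. Color each node by its name without the index $i$, and each leaf by its cap. By rotational symmetry, it again suffices to compare the total number of paths with a given marked word $w$, where $|w|\le2k-7$.

At least $k-3$ of the gaps between consecutive layers are not incident with the first color of $w$. One of them is crossed at most once by $w$. By symmetry, assume that $w$ starts on the side of cap $1$, where $G$ and $H$ coincide.

If $w$ does not cross the gap, the counts agree. Otherwise, take a path in $G$ with marked word $w$, and let $i_0$ be the index at which it crosses. Apply the reflection $i\mapsto2i_0-i$ to the part after the crossing. This fixes the entry node and reverses $\varepsilon_2$, so we obtain a path in $H$. No node beyond the gap is marked, so the marked word is unchanged. The same rule inverts the map, and the counts agree.

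Finally, consider the following word of length $2k+4$:
$$t^1,\ p^1,\ q^1,\ t^1,\dots,t^k,\ q^2,\ p^2,\ t^k,\dots,t^1 .$$
From each node of the first layer there is exactly one walk with this word. It shifts the index by $2\varepsilon_1-2\varepsilon_2$. In $G$ it returns to its start, while in $H$ it is a path.

It remains to see that PATH-WL can read this word. Already $1$-WL recognizes the roles of the nodes up to exchanging the two ends of the tube. If the graphs were not distinguished, they would therefore have equally many paths that enter a cap from an end layer at a $p$-node and leave it at a $q$-node, move to the other end layer in $k-1$ steps, traverse its cap from a $q$-node to a $p$-node, and move back in $k-1$ steps. Indeed, give layer $h$ the color $\min(h,k+1-h)$. For odd $k$, self-avoidance forces a path with these colors to pass straight through the middle layer. For even $k$, the central step may also run inside a layer, after which the path returns to the end it came from. The paths that use this option cross the middle gap at most once, and the reflection above shows that they are equally many in $G$ and $H$. The remaining paths exist only in $H$. Hence the graphs are distinguished, and in particular $G\not\cong H$. □

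**Remark 4.3.** *The models of [10, 12] annotate paths with distances from the first node. For PATH-WL with such annotations, the bound remains linear. A path of length at most $k$ misses one of the caps. Deleting that cap preserves all remaining distances and makes $G$ and $H$ isomorphic.*

## 5 Conclusion and Future Work

The ring size controls the path length needed by PATH-WL up to treewidth two, and no further. The exact threshold is $2r$, and marking neighbors saves a single step. Our results concern the stable coloring, so the number of iterations may grow with the graph. We do not know whether unbounded length identifies all planar graphs or all graphs of treewidth three. Since both lower bounds hide an orientation, it would also be interesting to determine the thresholds when colors are kept on directed edges.

## A Appendix

We prove Theorem 3.1 and the upper bound of Theorem 3.2 together. Let $G$ have treewidth at most two and ring size at most $r$. Let $c$ be an $l$-stable coloring of $X=G\sqcup H$, and assume one of the following.

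**(I)** $l\ge2r$, or $l\ge2r-1$ and $c$ is $l$-stable with marks.

**(II)** $l\ge r$, and either $G$ has maximum degree at most three or both graphs are outerplanar.

From now on, all isomorphisms preserve $c$.

**Proposition A.1.** *If $G$ and $H$ are connected and share a color, then $G\cong H$.*

The theorems follow. If $G$ and $H$ are not distinguished, take $c$ from Lemma 2.3 and apply the proposition to pairs of components. All components that contain a given color are isomorphic. Since the color is equally frequent in $G$ and $H$, both graphs have the same number of these components.

For the rest of the appendix, $G$ and $H$ are connected and share a color. The color of a node determines the multiset of colors of its neighbors. Hence every color occurs in both graphs, and they have the same maximum degree.

### A.1 Additional preliminaries

Fix a set $D$ of *absorbed* colors. The nodes of the other colors form the **core**.

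- A **piece** consists of a component of the subgraph induced by the absorbed nodes, called its *interior*, together with all incident edges and their endpoints. Its core nodes are its **terminals**. An edge between two terminals does not belong to the piece.
- A **link** is a piece with two terminals, or an edge between two core nodes, which are then its terminals. Two distinct links are **parallel** if they have the same terminals.
- The **core graph** $T=T_G\sqcup T_H$ is the simple graph on the core in which $y$ and $z$ are adjacent if they are the terminals of a link. The **bundle** $B(y,z)$ is the union of all links with these terminals.
- A **route** of a link or bundle is a path in it from one terminal to the other. The link or bundle is **symmetric** if some automorphism exchanges its terminals.

The graphs $T_G$ and $T_H$ are connected minors of $G$ and $H$. A **type** is an isomorphism class of pieces or links. A **pointed type** is such a class with one distinguished terminal. For a type $\tau$ of links, $s(\tau)$ is the length of a shortest route. We write $\rho_w(Q,t)$ for the number of routes of $Q$ that start at $t$ and have word $w$.

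**Definition A.2.** *The set $D$ is **admissible** if the core is nonempty and the following hold.*

*(A1) Every piece has one or two terminals. Pieces whose interiors share a color are isomorphic.*

*(A2) Every two-terminal piece has a color that occurs on exactly one or two of its nodes, which are interior and form its **spine**. All routes from a given terminal visit all spine nodes, in the same order.*

*(A3) Every two-terminal piece has a route of length at most $r-1$.*

*(A4) For every two-terminal piece that is not symmetric, some word of length at most $r$ belongs to a route from one terminal and to no route from the other.*

The empty set is admissible. By (A1), the word of a route determines the type of its link. In what follows, $D$ is admissible.

### A.2 Proofs

**Lemma A.3.** *For a core node $v$, the number of links and of one-terminal pieces of each pointed type at $v$ depends only on $c(v)$.*

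*Proof.* We assign to each pointed type a *key word* $w$ of length at most $r$, read from the distinguished terminal.

- For an edge or a one-terminal piece, take the word of an edge at the terminal.
- For a symmetric two-terminal piece, take the word of a shortest route.
- For any other piece, take the word from (A4) or its reverse, according to the terminal.

By (A1) and (A4), every path from $v$ with word $w$ lies in a copy of this pointed type at $v$. Each copy contains the same positive number of these paths. So the number of copies is determined by $N(v,w)$. □

Let $P$ be a two-terminal piece. For a terminal $t$ of $P$, let $\bar t$ denote the other one. For the word $\omega$ of a route of $P$ and the word $\gamma$ of a route of any link, put
$$C(P,\omega,\gamma)=\sum_{t}\rho_\omega(P,\bar t)\sum_{Q\text{ parallel to }P}\rho_\gamma(Q,t).$$

**Lemma A.4.** *Suppose that $|\omega|+|\gamma|\le l$, or that $|\omega|+|\gamma|\le l+1$ and $c$ is $l$-stable with marks. Then $C(P,\omega,\gamma)$ depends on $P$ only through its type.*

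*Proof.* Let $A$ be the spine color. Write $\omega=Y\alpha A\beta Z$, where $Y$ and $Z$ are the terminal colors and $\alpha$ contains no $A$. We may assume that $\gamma$ starts with $Z$ and ends with $Y$, since otherwise $C=0$. Consider the word
$$w=A\beta\,\gamma\,\alpha A,$$
which has length $|\omega|+|\gamma|$.

The number $C(P,\omega,\gamma)$ counts the cycles with closed word $w$, read from a spine node of $P$. These correspond to the paths from a spine node that spell $w$ without its last letter and end in a marked node. This settles the case with marks.

Without marks, consider the paths with word $w$ that start at a spine node of $P$. Each consists of three parts:

1. a path $\pi_1$ in $P$ with word $A\beta Z$, ending at a terminal $t$;
2. a route $\pi_2$ with word $\gamma$ through a link $Q$, from $t$ to its other terminal $t_Q$;
3. a path $\pi_3$ from $t_Q$ with word $Y\alpha A$, inside a piece $R$ of the same type as $P$.

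The path $\pi_1$ contains the whole spine of $P$. If $Q$ has the type of $P$, then $\pi_2$ contains the whole spine of $Q$. The path $\pi_3$ ends on the spine of $R$. Hence three such parts form a path if and only if $P$, $Q$ and $R$ are distinct.

Let $f(t)$ be the number of choices for $\pi_1$ ending at $t$. Let $g(R,v)$ be the number of paths in $R$ from $v$ with word $Y\alpha A$, which is zero if $v$ is not a terminal of $R$. Then
$$\sum_{u\in\operatorname{spine}(P)}N(u,w)=\sum_t f(t)\sum_{Q\ne P\text{ at }t}\rho_\gamma(Q,t)\Big(N(t_Q,Y\alpha A)-g(Q,t_Q)-g(P,t_Q)\Big).$$
The left side depends only on the type of $P$. By stability and Lemma A.3, so do the contributions of the first two terms in the parentheses. The same therefore holds for the contribution of the third term, which up to sign is
$$\sum_t f(t)\,g(P,\bar t)\sum_{Q\text{ parallel to }P}\rho_\gamma(Q,t).$$

It remains to show that $f(t)\,g(P,\bar t)=\rho_\omega(P,\bar t)$. Let $a$ be the first spine node on the routes from $\bar t$. If there is a second one $a'$, then by (A2) the node $a$ separates $\bar t$ from $a'$, and $a'$ separates $a$ from $t$. So every path counted by $g(P,\bar t)$ ends at $a$, and every path counted by $f(t)$ starts at $a$. Two such paths meet only in $a$, since otherwise some route would avoid $a$. Their concatenations are exactly the routes from $\bar t$ with word $\omega$. □

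**Corollary A.5.** *Let $P$ be a two-terminal piece of type $\tau$, and let $\tau'$ be a type of links with $s(\tau)+s(\tau')\le l$. The number of links of type $\tau'$ parallel to $P$ depends only on $\tau$ and $\tau'$.*

*Proof.* Sum $C(P,\omega,\gamma)$ over all words $\omega$ and $\gamma$ of shortest routes of the two types, in both directions. The result is the required number times $2mm'$. Here $m$ and $m'$ are the numbers of shortest routes from a fixed terminal in the two types. □

**Lemma A.6.** *Two bundles that contain pieces of the same type $\tau$ are isomorphic.*

*Proof.* Let $Y$ and $Z$ be the terminal colors of $\tau$. The *content* of a bundle is its multiset of link types. The content determines the bundle if $Y\ne Z$, if all its links are symmetric, or if it has only one piece.

**Assumption (I).** By (A3) and Corollary A.5, the two bundles have the same content. We may thus assume that $Y=Z$ and that they contain pieces $P$ and $P'$ of the same non-symmetric type. Let $\omega$ be the word from (A4), and let the routes of $P$ with this word run from $y$ to $z$. Then
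$$C(P,\omega,\gamma)=\rho_\omega(P,y)\sum_{Q\text{ parallel to }P}\rho_\gamma(Q,z).$$
Let $\gamma$ range over the key words of links. Since $|\omega|+|\gamma|\le2r$, Lemma A.4 applies. The two bundles therefore have equally many links of each pointed type, at $z$ and at the corresponding terminal of $P'$. Hence they are isomorphic.

**Assumption (II).** In the outerplanar case, a bundle with two or more pieces is a bridge of $T$, since otherwise $X$ has a $K_{2,3}$ minor. In both cases, $s(\tau)+1\le r$, so by Corollary A.5 either all pieces of type $\tau$ have adjacent terminals or none has. Call $\tau$ *closed* or *open* accordingly.

*Closed types.* Let $S$ be the graph formed by the edges of $X$ between the colors $Y$ and $Z$. Degrees in $S$ depend only on colors.

Suppose that one of the two colors, say $Y$, has degree one in $S$. The bundle containing the $S$-edge at a node $y$ of color $Y$ consists of that edge and all closed pieces at $y$ with terminal colors $Y,Z$. Lemma A.3 determines it.

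Otherwise $S$ has minimum degree at least two. We claim that a bundle containing an edge of $S$ has at most one piece, which finishes this case. For maximum degree three this is immediate.

In the outerplanar case, one of the colors, say $Y$, has degree two in $S$. If $Y\ne Z$, an end block of $S$ is Hamiltonian and has no chord, because every edge has an endpoint of degree two. It is thus a cycle, and it contains a node of color $Z$ that is not a cut node. So $Z$ has degree two as well. Hence $S$ is a union of cycles, and none of its edges is a bridge of $T$. The claim follows.

*Open types.* Suppose that somewhere in $X$ a piece of type $\tau$ is parallel to a piece of type $\tau'$, which is then open too. We first show that
$$s(\tau)+s(\tau')\le r. \tag{1}$$
If such a pair occurs in $G$, two shortest routes form a ring, and (1) follows.

Otherwise, Lemma A.3 shows that every node of $G$ with color $Y$ or $Z$ has two pieces, of types $\tau$ and $\tau'$, that lead to different neighbors in $T_G$. Let $S'$ consist of the edges of $T_G$ whose bundles contain one of these types. It has minimum degree at least two. Let $W$ be the node set of an end block of $S'$. The induced graph $T_G[W]$ has two nodes of degree at most two. Choose one of them, $v$, that is not a cut node of $S'$.

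The two pieces at $v$ lead to nodes $y,z\in W$, and $v$ has no other $T$-neighbor in $W$. Take a shortest path from $y$ to $z$ that uses only $W\setminus\{v\}$ and the interiors of links between nodes of this set. It exists because the block is 2-connected. As both types are open, this path and shortest routes of the two pieces form a ring. This proves (1).

By (1) and Corollary A.5, all bundles that contain type $\tau$ have the same content. The same applies to every other type in this content. We may assume that $Y=Z$ and that the content has at least two pieces.

Each node is then a terminal of at most one bundle with this content. For maximum degree three this is immediate. In the outerplanar case, these bundles are bridges of $T$ and form a forest on the nodes of color $Y$. The forest is regular by Lemma A.3, so it is a matching.

Thus such a bundle at a node $y$ consists of all pieces at $y$ whose types occur in the content. Lemma A.3 determines it. □

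The **star** of a core node $v$ is the union of the bundles and one-terminal pieces at $v$. These meet pairwise only in $v$.

**Lemma A.7.** *The multiset of isomorphism classes of the bundles at $v$, pointed at $v$, depends only on $c(v)$. In particular, core nodes of the same color have isomorphic pointed stars.*

*Proof.* Fix an isomorphism class $\mathcal B$ of bundles that contain a piece. By Lemma A.6, the piece types of $\mathcal B$ occur in no other class. If $\mathcal B$ is symmetric, Lemma A.3 applied to one of these types gives the number of copies of $\mathcal B$ at $v$.

Otherwise, some pointed piece type has different multiplicities $p\ne q$ at the two terminals of $\mathcal B$. Let $n_+$ and $n_-$ count the copies of $\mathcal B$ at $v$ in the two orientations. Apply Lemma A.3 to this pointed type and to its opposite. It determines $pn_++qn_-$ and $qn_++pn_-$, and hence $n_+$ and $n_-$.

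The bundles that consist of a single edge are counted by subtracting the edges in the other bundles. One-terminal pieces are covered by Lemma A.3. □

**Lemma A.8.** *Either $G\cong H$, or $D\cup\{A\}$ is admissible for some color $A\notin D$.*

*Proof.* If $T_G$ has a node of degree at most one, call it $a_0$. Otherwise, an end block of $T_G$ contains a node $a_0$ of degree two that is not a cut node. In that case $a_0$ lies on a cycle of $T_G$.

Let $A=c(a_0)$. By Lemma A.7, all nodes of color $A$ have the same degree $d\le2$ in $T$, and the same number $e$ of $T$-neighbors of color $A$.

**Case 1: $e=d$.** By connectivity, the whole core has color $A$. If $d\le1$, then $T_G$ and $T_H$ are both single nodes or both single edges, and Lemma A.7 gives $G\cong H$.

If $d=2$, they are cycles $a_0,\dots,a_{m-1}$ and $b_0,\dots,b_{m'-1}$, which we index periodically. By Lemma A.7, we can orient the second cycle so that
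$$(B(a_i,a_{i+1}),a_i)\cong(B(b_i,b_{i+1}),b_i)$$
for $i=0$. Each node has only two bundles, so Lemma A.7 and induction give this for all $i\ge0$.

Shortest routes of the $m$ bundles of $G$ form a ring, so their total length is at most $r$. Suppose that $m\ne m'$, and let $j=\min(m,m')$. The first $j$ routes spell a word of length at most $r$ that contains $A$ exactly $j+1$ times. It belongs to a path in the graph with the longer core cycle and to no path in the other graph. This contradicts $c(a_0)=c(b_0)$.

Hence $m=m'$. The isomorphisms of the bundles and of the one-terminal pieces combine to give $G\cong H$.

**Common part of the remaining cases.** Now $e<d$, so the core remains nonempty when $A$ is absorbed. Each new piece is the union of the stars of the nodes in one component of the subgraph of $T$ induced by color $A$. A type with a terminal of color $A$ disappears entirely into the new pieces, and all other pieces are unchanged. It therefore suffices to show that the new pieces are mutually isomorphic, have at most two terminals, and satisfy (A2)–(A4).

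If the new piece containing $a_0$ has two terminals, then $d=2$. The cycle of $T_G$ through $a_0$ yields a path between these terminals that avoids the interior of the piece. A shortest such path and a shortest route form a ring. This gives (A3) for that piece, and hence for all pieces isomorphic to it.

**Case 2: $e=0<d$.** The new pieces are the stars of the nodes of color $A$. They are isomorphic by Lemma A.7. If $d=1$, there is nothing more to check.

If $d=2$, consider the star of $a$, with terminals $y$ and $z$. It has spine $\{a\}$, so only (A4) remains. If $c(y)\ne c(z)$, the word of a shortest route serves.

Suppose that $c(y)=c(z)$ and the star is not symmetric. Since $c(a)\ne c(y)$, the bundles $B(a,y)$ and $B(a,z)$ are then not isomorphic. By Lemma A.6, they share no piece type. Consequently, if a route uses an old piece, its word belongs to no route from the other terminal.

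If a shortest route uses an old piece, we are done by (A3). Otherwise $y,a,z$ is a path in $X$. One of the two bundles, say $B(a,y)$, contains a piece. Replacing the edge $ya$ by a shortest route of that piece gives a suitable route of length at most $(r-1)+1=r$.

**Case 3: $e=1$ and $d=2$.** Each node $a$ of color $A$ has a partner $a'$ of color $A$ and one further $T$-neighbor $y(a)$, of a fixed color $Y\ne A$. By Lemma A.7, all pointed bundles $(B(a,a'),a)$ are isomorphic, and so are all $(B(a,y(a)),a)$. The new piece containing $a$ and $a'$ is thus determined by whether $y(a)=y(a')$.

Let $\mu$ and $\nu$ be words of shortest routes from $a$ in these two bundles. Let $m_\mu,m_\nu>0$ be the numbers of routes from $a$ with these words. We have $|\mu|+2|\nu|\le r$. Indeed, if $y(a_0)\ne y(a_0')$, this follows from (A3) for the new piece containing $a_0$. Otherwise, three shortest routes form a ring.

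Let $w$ be the word obtained by following $\mu$, then $\nu$, and then the reverse of $\nu$. Let $b$ be the number of $T$-neighbors of color $A$ of a node of color $Y$, which is well defined by Lemma A.7. A path from $a$ with word $w$ goes to $a'$, then to $y(a')$, and then to a node of color $A$ other than $a$ and $a'$. Therefore
$$N(a,w)=m_\mu\, m_\nu^2\,\big(b-1-\mathbf 1[\,y(a)=y(a')\,]\big).$$
By stability, the indicator is the same for all $a$, so the new pieces are isomorphic. If they have two terminals, they are symmetric and have spine $\{a,a'\}$. Thus (A2) and (A4) hold. □

*Proof of Proposition A.1.* Start with $D=\emptyset$ and apply Lemma A.8 repeatedly. There are finitely many colors, so the process ends with $G\cong H$. □
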